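# The Price of the Score: Minimax Likelihood Control for Stochastic Interpolants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the velocity and the score of a stochastic interpolant in $\mathbb R^d$ are learned to $L^2$ accuracies $\delta_b$ and $\delta_s$. The optimally tuned SDE of Albergo, Boffi and Vanden-Eijnden then has KL error at most $\delta_b\delta_s$. We determine how far any generative model can improve on this. For $\delta_b\le\sqrt d$, the minimax KL error is
$$\min\{\delta_b\delta_s,\ \sqrt d\,\delta_b^2,\ \sqrt d\,\delta_b\},$$
up to absolute constants and a factor $\log^2(e+1/\delta_b)$ in the middle term. Thus the tuned SDE is optimal until the score error reaches $\sqrt d\min\{1,\delta_b\}$. Without a score, the velocity determines the target once its error falls below $d^{-1/4}$, up to a logarithm, and not before. The upper bound rests on a new inequality between score differences and mutual information. The lower bound is built from wiretap codes. Using lattices, we show that a polynomial loss in the dimension persists when the endpoints are independent.

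## 1 Introduction

### 1.1 Background and motivation

Albergo, Boffi and Vanden-Eijnden (2025), cited below as ABV, connect a base density $\rho_0$ to a target density $\rho_1$ through processes such as
$$x_t=(1-t)x_0+tx_1+\gamma(t)z,\qquad \gamma(t)=\sqrt{2t(1-t)}.\tag{1.1}$$
Here $(x_0,x_1)$ is drawn from a coupling $\nu$ of the two densities, and $z$ is an independent standard Gaussian. Two fields are learned by regression: the velocity $b(t,x)=\mathbb E[\dot x_t\mid x_t=x]$ and the score $s=\nabla\log\rho(t,\cdot)$ of the density of $x_t$. Suppose the estimates satisfy
$$\int_0^1\mathbb E|\hat b-b|^2(t,x_t)\,dt\le\delta_b^2,\qquad \int_0^1\mathbb E|\hat s-s|^2(t,x_t)\,dt\le\delta_s^2 .\tag{1.2}$$
By Lemma 22 of ABV, the output $\hat\rho$ of the SDE $dX_t=(\hat b+\epsilon\hat s)\,dt+\sqrt{2\epsilon}\,dW_t$ obeys
$$\mathsf{KL}(\rho_1\|\hat\rho)\le\frac{(\delta_b+\epsilon\delta_s)^2}{4\epsilon},\quad\text{which equals }\delta_b\delta_s\text{ at }\epsilon=\delta_b/\delta_s.\tag{1.3}$$
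They also observe that the ODE driven by $\hat b$ has no comparable guarantee.

These statements concern two particular samplers. They leave open whether another sampler could beat (1.3), and whether the score has to be learned at all. With an independent Gaussian base, $s$ is an affine function of $b$, so either field supplies the other. The two-sided interpolants of ABV have no such relation. Our answer can be summarized as follows:

> *In the worst case, a velocity with error $\delta_b\le1$ is worth a score with error $\sqrt d\,\delta_b$, up to a logarithm.*

### 1.2 Main contributions and organization

- In Section 2.2 we determine the minimax KL error as a function of $(\delta_b,\delta_s,d)$. The lower bound holds for every generative model, even one that knows $\rho_0$ exactly and has unlimited computation.
- In Section 2.3 we state the two ingredients. One is an inequality between score differences and mutual information, with optimal factor $\sqrt d$. The other is a family of interpolants whose targets separate while their velocities stay close.
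- In Section 3.1 we extend the velocity-only upper bound to nonlinear interpolants and general endpoint densities.
- In Section 3.2 we treat independent endpoints, and construct two almost mutually singular targets that share a velocity estimate of vanishing error.

We conclude in Section 4. All proofs are in Appendix A.

### 1.3 Related work

**Convergence bounds.** Likelihood control for SDEs goes back to Song et al. (2021). Chen and Vanden-Eijnden (2026) and Wu and Zhang (2026) optimize KL bounds over the diffusion coefficient. For ODEs, Benton et al. (2024) and Su et al. (2025) obtain guarantees that depend on derivatives of the learned velocity. Zhou (2026) shows that discretized samplers can fail in Wasserstein distance despite a small regression error. All of these results concern specified samplers. We know of no published result that gives the best error over all samplers as a function of both regression errors and the dimension.

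**Scores of Gaussian mixtures.** Jiang and Zhang (2009) bound regularized score differences by the Hellinger distance, and Saha and Guntuboyina (2020) extend this to several dimensions. Chen and Wu (2026) obtain sharp one-dimensional bounds by polynomial approximation. We borrow that idea, but approximate in the noise variance instead of in space. This is what produces the factor $\sqrt d$. Our cruder bound $\sqrt d\,\delta_b$ is analogous to the Wasserstein continuity of entropy of Polyanskiy and Wu (2016).

**Codes and lattices.** We use the wiretap codes of Wyner (1975), with standard random coding estimates. Bustin et al. (2015) study the abrupt change of their estimation error with the signal strength. Decoding the sum of two independent lattice points is the idea behind compute-and-forward (Nazer and Gastpar, 2011). Our lattice estimates adapt arguments of Micciancio and Regev (2007), Ling and Belfiore (2014), and Debris-Alazard et al. (2023).

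### 1.4 Notation

We write $\mathsf I$ for mutual information, $\mathsf H$ for Shannon entropy, $\mathsf{TV}\in[0,1]$ for total variation, and $\varphi_v$ for the density of $\mathsf N(0,v\,\mathit{Id})$. The variable $Z$ is a standard Gaussian, independent of all labels and signals. We set $\mathrm{mmse}(\Xi\mid X)=\mathbb E|\Xi-\mathbb E[\Xi\mid X]|^2$. Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2 Minimax framework

### 2.1 Definitions and assumptions

We first work with smooth endpoint densities. This strengthens the lower bounds, and Section 3.1 removes the restriction from the upper bound.

**Definition 1 (Mixture coupling).** A coupling is a *mixture coupling* if $(x_0,x_1)=(y_0+z_0,\,y_1+z_1)$, where $(y_0,y_1)$ has finite fourth moments and $z_0,z_1$ are standard Gaussians, independent of each other and of $(y_0,y_1)$.

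The endpoints are then Gaussian mixtures with identity covariance, and Assumption 5 of ABV holds. Put
$$y_t=(1-t)y_0+ty_1,\qquad \sigma^2(t)=(1-t)^2+t^2+\gamma^2(t).$$
By Gaussian conditioning, the interpolant has the same density and velocity as $y_t+\sigma(t)Z$. We may therefore write
$$x_t=y_t+\sigma Z,\qquad b=\mathbb E[\dot y_t+\dot\sigma Z\mid x_t],\qquad s=-\sigma^{-1}\mathbb E[Z\mid x_t].\tag{2.1}$$
For the choice of $\gamma$ in (1.1), which is our default, $\sigma\equiv1$.

**Definition 2 (Minimax error).** A mixture coupling is *consistent* with $(\rho_0,\hat b,\hat s)$ if its first marginal is $\rho_0$ and (1.2) holds. Set
$$\mathcal R_d(\delta_b,\delta_s)=\sup_{(\rho_0,\hat b,\hat s)}\ \inf_{\hat\rho}\ \sup_{\nu\text{ consistent}}\mathsf{KL}(\rho_1^\nu\|\hat\rho).$$
The first supremum runs over triples that admit a consistent coupling. The value $\delta_s=\infty$ means that no score is learned.

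This is the best guarantee available to any rule that turns $(\rho_0,\hat b,\hat s)$ into a distribution.

### 2.2 Likelihood control

**Theorem 3 (Minimax likelihood control).** *For all $d\ge1$, $0<\delta_b\le\sqrt d$ and $0<\delta_s\le\infty$,*
$$c\min\big\{\delta_b\delta_s,\ \sqrt d\,\delta_b^2,\ \sqrt d\,\delta_b\big\}\le\mathcal R_d(\delta_b,\delta_s)\le\min\big\{\delta_b\delta_s,\ C\sqrt d\,\delta_b^2\log^2(e+1/\delta_b),\ \sqrt d\,\delta_b\big\}.$$

The upper bound is proved in Appendix A.3 and the lower bound in Appendix A.5.

When $\delta_s\le\sqrt d\min\{1,\delta_b\}$, no generative model improves on (1.3) by more than a constant. For larger $\delta_s$, the score can be discarded at a cost of at most the logarithmic factor. The threshold for the velocity alone is also visible in total variation.

**Corollary 4 (The threshold $d^{-1/4}$).** *If $\delta_b=o(d^{-1/4}/\log d)$, then $\mathcal R_d(\delta_b,\infty)\to0$ as $d\to\infty$. Conversely, for all large $d$ there are two mixture couplings with the same base and with $\mathsf{TV}(\rho_1^+,\rho_1^-)\ge0.99$, for both of which a single field $\hat b$ has error $\delta_b\le Cd^{-1/4}$.*

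**Remark 5 (The learned fields).** In all our examples, $\hat b$ and $\hat s$ are the exact velocity and score of one interpolant with base $\rho_0$. They are smooth and compatible with each other, so no test of self-consistency can reveal the error.

### 2.3 Ensembles and the growth of information

An *ensemble* is a finite family of couplings $(\nu_m)$ together with a random label $M$. We draw $(x_0,x_1)$ from $\nu_M$. Let $b_m,s_m$ be the fields of $\nu_m$, and let $\bar b,\bar s$ be those of the averaged coupling. Evaluating all fields at $(t,x_t)$, set
$$\mathsf Db=b_M-\bar b,\quad \mathsf Ds=s_M-\bar s,\quad \mathcal E_b=\int_0^1\mathbb E|\mathsf Db|^2dt,\quad \mathcal E_s=\int_0^1\mathbb E|\mathsf Ds|^2dt,$$
and $\mathsf I(t)=\mathsf I(M;x_t)$. If the couplings share their base, then $\mathsf I(0)=0$.

The redundancy–capacity theorem (Kemperman, 1974) states that, for any family $\mathcal P$ of probability measures,
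$$\inf_Q\sup_{P\in\mathcal P}\mathsf{KL}(P\|Q)=\sup\mathsf I(M;X).\tag{2.2}$$
The right-hand supremum is over finitely supported random elements $M$ of $\mathcal P$, with $X$ drawn from $M$. Our task is therefore to find how large $\mathsf I(1)$ can be. We start from the ensemble form of Lemma 21 of ABV.

**Lemma 6 (Growth of information).** *Let $M$ take finitely many values, and let $x_t=y_t+\sigma(t)Z$ on a compact interval. Assume that $\sigma$ is positive and $C^1$, that $y$ has $C^1$ paths, and that $\mathbb E|y_t|^2+\mathbb E|\dot y_t|^2$ is bounded. Then $\mathsf I(t)$ is absolutely continuous, and*
$$\dot{\mathsf I}(t)=\mathbb E[\mathsf Db\cdot\mathsf Ds],\qquad \mathbb E|\mathsf Ds|^2\le d/\sigma^2 .$$

The next inequality bounds the score term by the information itself, so that Lemma 6 becomes a closed differential inequality.

**Lemma 7 (Score–information inequality).** *Let $M$ take finitely many values, let $W$ be any random vector in $\mathbb R^d$, and let $X=W+Z$. Denote by $p$ the density of $X$ and by $p_m$ its density given $M=m$. If $u=\mathsf I(M;X)/\sqrt d\le1$, then*
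$$\mathbb E\Big|\nabla\log\frac{p_M}{p}(X)\Big|^2\le C\sqrt d\ \mathsf I(M;X)\,\log^2(e/u).$$

For the lower bound we need an ensemble that nearly saturates this inequality over a time of order one, with $\mathsf Db$ aligned with $\mathsf Ds$.

**Proposition 8 (A hard ensemble).** *There are absolute constants $D_0\in\mathbb N$ and $C_0\ge1$ with the following property. For integers $D\ge D_0$ and $1\le n\le\sqrt D$, there is an ensemble of mixture couplings in $\mathbb R^D$ with a common base and with $M$ uniform on $\{\pm1\}^n$, such that*
$$\mathsf I(1)\ge0.99\,n\log2,\qquad\mathcal E_b\le C_0\,n/\sqrt D .$$
*The errors of $\bar b$ and $\bar s$ are the same under every $\nu_m$, and $\mathbb E|y_1-y_0|^2\le2D$.*

The mechanism is the sharp threshold of a wiretap code. Its message passes from hidden to readable when the codewords are dilated by a factor $1+O(D^{-1/2})$. If this dilation is spread over a unit of time, then $\mathsf Db$ is a multiple of $\mathsf Ds$ with coefficient of order $D^{-1/2}$.

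One code is not enough, since it already leaks some information at $t=0$. We therefore write the label as a product of keys, stored in codes that become readable at geometrically spaced times. The slow codes mask the cost of the fast ones, and the base becomes exactly independent of the label.

## 3 Instantiations and extensions

### 3.1 General interpolants

The velocity-only bound needs neither linearity nor mixture endpoints. The quantities that ABV assume finite enter only through a logarithm.

**Theorem 9 (General upper bound).** *Let $x_t=I(t,x_0,x_1)+\sqrt{2t(1-t)}\,z$, with $I$ as in Definition 1 of ABV, and let $A\ge1$. In Definition 2, replace mixture couplings by all couplings with finite second moments such that*
$$\sup_t\mathbb E|\partial_tI|^2\le A,\qquad\int|\nabla\log\rho_1|^2\rho_1\le A.$$
*Then for $\delta_b\le1$ and $\delta_s=\infty$, the minimax error is at most $C\sqrt d\,\delta_b^2\log^3(eA/\delta_b)$.*

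The proof is in Appendix A.3. The examples behind Theorem 3 satisfy these conditions with $A=4d$, so the factor $\sqrt d$ is again optimal.

### 3.2 Independent endpoints

Proposition 8 uses a dependent coupling, because the same codeword appears in $x_0$ and in $x_1$. Independence does not restore a dimension-free bound.

**Theorem 10 (Independent endpoints).** *In each of the two cases below, and for all large $d$, there are a base $\rho_0$, targets $\rho_1^\pm$ and a field $\hat b$ such that $\mathsf{TV}(\rho_1^+,\rho_1^-)\to1$, both products $\rho_0\otimes\rho_1^\pm$ are mixture couplings, and $\hat b$ has error at most $\delta_b$ for both.*

1. *For $\gamma$ as in (1.1), one can take $\delta_b^2=Cd^{-1/4}\sqrt{\log d}$.*
2. *There are amplitudes $\gamma$, independent of $d$ and admissible in the sense of ABV, for which one can take $\delta_b^2=C_\gamma d^{-1/2}\log d$. They differ from (1.1) by an arbitrarily $C^1$-small perturbation supported near $t=\frac12$.*

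The proof is in Appendix A.6. The role of the shared codeword is now played by the midpoint of two independent lattice points.

The amplitudes in case 2 have $\sigma^2\ge\frac12$, so the upper bounds of Theorem 3 still hold up to constants. For them, the exponent in the threshold $d^{-1/4}$ is sharp even among product couplings.

## 4 Conclusion

The likelihood bound of ABV is optimal up to a constant when $\delta_s\le\sqrt d\min\{1,\delta_b\}$. Beyond that range it can be replaced by a bound that uses only the velocity, at a price of $\sqrt d$ that no sampler can avoid.

Three questions remain open. We have not determined the correct power of the logarithm in Theorem 3. Our velocity-only upper bound comes from (2.2) and does not provide an efficient algorithm. Finally, for independent endpoints and exactly the amplitude (1.1), we only locate the threshold between $d^{-1/4}$ and $d^{-1/8}$, up to logarithms.

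## Appendix A. Proofs

We will use twice the inequality
$$\Big|\int g\,d(P-Q)\Big|^2\le2\,\mathsf{KL}(P\|Q)\int g^2\,d(P+Q).\tag{A.1}$$
It follows from Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathsf{KL}(P\|Q)$. We also use the standard tail bound $\mathbb P(|\chi^2_q-q|>aq)\le2e^{-a^2q/8}$ for $0<a\le1$.

### A.1 Proof of Lemma 6

We recall the chain rule for entropy (Ambrosio et al., 2008, Chapter 10). Suppose a solution of the continuity equation has finite entropy and second moments, and its velocity and score lie in $L^2(\rho\,dx\,dt)$. Then its differential entropy is absolutely continuous, with derivative $-\mathbb E[b\cdot s]$.

By (2.1), this applies to the law of $x_t$ and to its law given each label. Subtracting gives $\dot{\mathsf I}=\mathbb E[b_M\cdot s_M]-\mathbb E[\bar b\cdot\bar s]$. Since $\bar b=\mathbb E[b_M\mid x_t]$ and $\bar s=\mathbb E[s_M\mid x_t]$, this equals $\mathbb E[\mathsf Db\cdot\mathsf Ds]$. Finally, $\mathbb E|\mathsf Ds|^2\le\mathbb E|s_M|^2\le d/\sigma^2$. ∎

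### A.2 Proof of Lemma 7

Write $\mathsf I=\mathsf I(M;X)$, which we may assume positive. Put $L=\log(e/u)$, $K=\sqrt d$ and $U=|Z|^2-d$. We must bound the left side by $CduL^2$.

**Step 1: two elementary estimates.** For $|\lambda|\le\frac14$ we have $\mathbb Ee^{\lambda U}\le e^{2\lambda^2d}$. Hence $\mathbb Ee^{T/(4\sqrt d)}\le3$ when $T$ is $|U|$ or any conditional expectation of $|U|$. For such $T$ and any $v\in(0,1]$,
$$0\le F\le1\ \text{ and }\ \mathbb EF\le Cv\quad\Longrightarrow\quad\mathbb E[FT]\le C\sqrt d\,v\log(e/v).\tag{A.2}$$
Indeed, $FT/(4\sqrt d)\le F\log(1/v)+ve^{T/(4\sqrt d)}$ pointwise.

Let $r_m=p_m/p$, and let $M'$ be a copy of $M$ independent of everything else. Put $R=r_M(X)$ and $R'=r_{M'}(X)$. Then $\mathbb E g(R)=\mathbb E[R'g(R')]$ for every $g\ge0$, and $\mathsf I=\mathbb Ef(R')$ with $f(r)=r\log r-r+1$.

Let $[r]$ denote $r$ clipped to $[e^{-K},e^K]$, and define
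$$\psi(r)=\log[r],\qquad\Psi(r)=[r]-1,\qquad h(r)=\min\{r-1,1\}.$$
Uniformly in $K\ge1$,
$$r|\psi-h|+|\Psi-h|+(1+r)h^2+Kr\,\mathbf 1_{\{|\log r|\ge K\}}\le Cf(r).\tag{A.3}$$
To see this, note that on $[\frac12,2]$ the left side is $O((r-1)^2)$, while $f\ge c(r-1)^2$. Elsewhere the left side is at most $C(1+r+r|\log r|)\le Cf(r)$.

**Step 2: large likelihood ratios.** We have $\nabla\log r_M(X)=\mathbb E[Z\mid X]-\mathbb E[Z\mid X,M]$, so
$$|\nabla\log r_M(X)|^2\le4d+2\,\mathbb E\big[|U|\,\big|\,X\big]+2\,\mathbb E\big[|U|\,\big|\,X,M\big].$$
By (A.3), the event $|\log R|\ge K$ has probability at most $Cu$. By (A.2), it contributes at most $CduL$.

**Step 3: integration by parts.** Since $\Psi'(r)=r\psi'(r)$ and $p\nabla r_m=\nabla p_m-r_m\nabla p$,
$$\psi'(r_m)|\nabla r_m|^2p=\nabla[\psi(r_m)]\cdot\nabla p_m-\nabla[\Psi(r_m)]\cdot\nabla p.$$
We integrate by parts. This is legitimate because $\psi$ and $\Psi$ are bounded, and the densities have finite Fisher information and integrable first and second derivatives. Using $\Delta\varphi_1(z)=(|z|^2-d)\varphi_1(z)$ and averaging over $m$, we obtain
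$$\begin{aligned}\mathbb E\big[|\nabla\log r_M(X)|^2;\,|\log R|<K\big]&=-\mathbb E[\psi(R)U]+\mathbb E[\Psi(R')U]\\&=-\mathbb E[(\psi-h)(R)\,U]+\mathbb E[(\Psi-h)(R')\,U]-\mathbb E[(h(R)-h(R'))\,U].\end{aligned}$$

For the first term, apply (A.2) with $F=|\psi-h|(R)/(2K)$ and $v=u$. This gives $CduL$.

For the second, take $F=\frac13\mathbb E\big[|\Psi-h|(R')\,\big|\,X\big]$ and $v=\min\{\mathsf I,1\}\ge u$. Here $F\le1$, because $|\Psi-h|\le r+2$ and $\mathbb E[R'\mid X]=1$. This again gives $CduL$.

If $\mathsf I\ge1/e$, the third term is at most $2\mathbb E|U|\le C\sqrt d\,\mathsf I$, and we are done. So assume from now on that $\ell=\log(1/\mathsf I)\ge1$. Note that $\ell\le L$.

**Step 4: extrapolation in the noise variance.** The function
$$G(\zeta)=\mathbb E\big[(h(R)-h(R'))\,e^{\zeta U/(8\sqrt d)}\big]$$
is analytic near the disc $|\zeta|\le2$ and bounded by $3$ on it. The third term equals $-8\sqrt d\,G'(0)$.

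For $\zeta\in[0,1]$, the exponential weight has mean at most $e^{1/32}$. After normalization, its only effect is to increase the variance of $Z$. Let $P$ and $Q$ be the laws of $(M,X)$ and $(M',X)$ under this weight. Adding noise cannot increase information, so $\mathsf{KL}(P\|Q)\le\mathsf I$.

Put $g=h(R)^2+h(R')^2\le2$. By (A.3), $\mathbb Eg\le C\mathsf I$, and Hölder's inequality gives
$$\mathbb E\big[g\,e^{\zeta U/(8\sqrt d)}\big]\le(\mathbb Eg)^{1-\zeta/2}\big(\mathbb E\,g\,e^{U/(4\sqrt d)}\big)^{\zeta/2}\le C\,\mathsf I^{1-\zeta/2}.$$
Now (A.1) yields $|G(\zeta)|\le C\,\mathsf I\,e^{\ell\zeta/4}$ on $[0,1]$.

Thus $\tilde G(\zeta)=G(\zeta)e^{-\ell\zeta/4}$ is bounded by $C\mathsf I$ on $[0,1]$ and by $3e^{\ell/2}$ on the disc. By Cauchy's estimates, its Taylor polynomial $T$ of degree $N=\lceil3\ell\rceil$ differs from it on $[0,1]$ by at most $3e^{\ell/2}2^{-N}\le3\mathsf I$. Markov's polynomial inequality gives
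$$|\tilde G'(0)|=|T'(0)|\le2N^2\max_{[0,1]}|T|\le C\ell^2\,\mathsf I.$$
Since $G'(0)=\tilde G'(0)+\frac\ell4\tilde G(0)$, the third term is at most $C\sqrt d\,\mathsf I\,L^2=CduL^2$. ∎

### A.3 Proof of the upper bounds in Theorems 3 and 9

By (2.2), it suffices to bound $\mathsf I(1)$ for every ensemble of consistent couplings. Conditional means minimize squared error, so $\mathcal E_b\le\delta_b^2$ and $\mathcal E_s\le\delta_s^2$.

Let $u(t)=\mathsf I(t)/\sqrt d$. Put $\Phi(u)=\sqrt u\log(e/u)$ for $u\le1$ and $\Phi(u)=1$ for $u\ge1$. Lemma 6, together with Lemma 7 applied to $x_t/\sigma$, gives
$$\dot u\le C\sigma^{-1}\big(\mathbb E|\mathsf Db|^2\big)^{1/2}\,\Phi(u).$$
Let $\Omega(u)=\int_0^udv/\Phi(v)$. Integrating from $t_0$, or from the last zero of $u$ in $[t_0,t_1]$ if there is one, we get
$$\Omega(u(t_1))\le\Omega(u(t_0))+C\delta_b\Big(\int_{t_0}^{t_1}\sigma^{-2}dt\Big)^{1/2}.\tag{A.4}$$
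For $u\le1$ we have $\sqrt u/(2\log(2e/u))\le\Omega(u)\le2\sqrt u$. For $u\ge1$ we have $\Omega(u)\ge cu$. Treating the cases $u\le a^2$ and $u>a^2$ separately, it follows that
$$\Omega(u)\le a\quad\Longrightarrow\quad u\le Ca^2\log^2(e+1/a).\tag{A.5}$$

**Theorem 3.** Here $\sigma=1$ and $u(0)=0$, so (A.4) and (A.5) give the middle bound. Lemma 6 and Cauchy–Schwarz give $\mathsf I(1)\le\delta_b\min\{\delta_s,\sqrt d\}$, which supplies the other two.

**Theorem 9.** Here $y_t=I(t,x_0,x_1)$ and $\sigma=\gamma$. Let $\tau=\delta_b^4/(4A)$ and $g=\gamma(\tau)=\gamma(1-\tau)$, so that $\tau\le g^2\le2\tau$.

Apply Lemma 6 to the process $y_t+gZ$, whose noise is frozen. On each of $[0,\tau]$ and $[1-\tau,1]$, its information changes by at most $\tau\sqrt{Ad}/g\le\sqrt d\,\delta_b^2$. Therefore
$$u(\tau)\le\delta_b^2,\qquad\mathsf I(M;x_1+gZ)\le\mathsf I(1-\tau)+\sqrt d\,\delta_b^2.$$

Adding $gZ$ does not decrease the entropy of $x_1$. It raises the entropy given $M$ by at most $g^2A/2$, by de Bruijn's identity and the monotonicity of Fisher information under convolution. Hence $\mathsf I(M;x_1)\le\mathsf I(M;x_1+gZ)+\delta_b^2$.

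Finally, $\int_\tau^{1-\tau}\gamma^{-2}dt\le\log(1/\tau)$. By (A.4) and (A.5), $u(1-\tau)\le C\delta_b^2\log^3(eA/\delta_b)$. ∎

### A.4 Wiretap codes and keyed blocks

The first lemma is a quantitative form of Wyner's construction.

**Lemma 11.** *Let $0<\eta\le\frac14$ and $1\le n\le\eta q/5$. There are finitely supported laws $\mu_k$ on $\mathbb R^q$, indexed by $k\in\{\pm1\}^n$, with the following property. For $k$ uniform and $w\sim\mu_k$, we have $\mathbb E|w|^4\le12q^2$ and*
$$\mathsf I(k;aw+Z)\le Cne^{-\eta^2q/400}\quad(0\le a\le1+\eta),$$
$$\mathsf H(k\mid aw+Z)\le Cne^{-\eta^2q/400}\quad(a\ge1+4\eta).$$

*Proof.* By data processing, it suffices to treat $a_0=1+\eta$ and $a_1=1+4\eta$. Let $\mathsf C(a)=\frac12\log(1+a^2)$ and $g=\eta/5$. Since $\mathsf C'\ge\frac25$ on $[1,2]$, we have $\mathsf C(a_1)-\mathsf C(a_0)\ge6g$. Independently for each $k$, let $\mu_k$ be uniform on $N=\lceil e^{q(\mathsf C(a_0)+2g)}\rceil$ independent standard Gaussian vectors.

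For a standard Gaussian input $w$ and output $X=aw+Z$, the information density is
$$\imath=q\,\mathsf C(a)+\tfrac12\Big(\frac{|X|^2}{1+a^2}-|Z|^2\Big).$$
It deviates from $q\mathsf C(a)$ by more than $gq$ with probability at most $4e^{-g^2q/8}$. We use two classical bounds, valid for every real $\beta$.

- *Soft covering* (Hayashi, 2006; Cuff, 2013). The output law of $N$ random codewords is at expected total variation at most $\mathbb P(\imath>\beta)+\frac12\sqrt{e^\beta/N}$ from $\varphi_{1+a^2}$.
- *Random coding* (Shannon, 1957). A random code with $N'$ words has expected decoding error at most $\mathbb P(\imath\le\beta)+N'e^{-\beta}$.

Use the first at $a_0$ with $\beta=q(\mathsf C(a_0)+g)$. Use the second at $a_1$ with $N'=2^nN$ and $\beta=q(\mathsf C(a_1)-g)$. Since $n\le gq$, both bounds are at most $5e^{-\eta^2q/200}$. By Markov's inequality, some codebook has $\mathbb E|w|^4\le12q^2$, with decoding error and average total variation both at most $\varepsilon=20e^{-\eta^2q/200}$.

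At $a_1$, Fano's inequality gives $\mathsf H(k\mid X)\le3n\sqrt\varepsilon$. At $a_0$, the law of $(k,X)$ is within $2\varepsilon$ of the product of its marginals. So there is a uniform $k'$, independent of $X$, with $\mathbb P(k'\ne k)\le2\varepsilon$. Then
$$\mathsf I(k;X)=\mathsf H(k'\mid X)-\mathsf H(k\mid X)\le\mathsf H(k'\mid k)\le3n\sqrt{2\varepsilon}.\qquad∎$$

Call an ensemble *keyed* if its coordinates split into blocks, each with a finitely valued key $k_j$, such that:

- $M$ is a function of the keys;
- given the keys, the blocks are independent, and the law of block $j$ depends only on $k_j$.

Write $x^j_t$, $\mathsf D_jb$ and $\mathsf D_js$ for the components in block $j$. Write $\mathsf D^\circ_jb$ and $\mathsf D^\circ_js$ for the differences computed in block $j$ alone, with label $k_j$. Let $\Xi_j=\dot y^j_t+\dot\sigma Z^j$.

**Lemma 12.** *In a keyed ensemble:*

1. *$\mathbb E|\mathsf D_jb|^2\le\mathbb E|\mathsf D_j^\circ b|^2$ and $\mathbb E|\mathsf D_js|^2\le\mathbb E|\mathsf D_j^\circ s|^2$.*
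2. *If $y_t^j=a(t)w$ with $a(t)>0$, then $\mathsf D_jb=\kappa\,\mathsf D_js$ and $\mathsf D^\circ_jb=\kappa\,\mathsf D^\circ_js$, where $\kappa=\sigma^2\frac d{dt}\log(a/\sigma)$.*
3. *$\mathbb E|\mathsf D_jb|^2\le C\big(\mathbb E|\Xi_j|^4\big)^{1/2}\,\mathsf I(M;k_j\mid x_t)^{1/2}$.*

*Proof.* (1) We have $\mathbb E|\mathsf D_jb|^2=\mathrm{mmse}(\Xi_j\mid x_t)-\mathrm{mmse}(\Xi_j\mid x_t,M)$. The first term is at most $\mathrm{mmse}(\Xi_j\mid x^j_t)$. The second is at least the mmse given $x_t$ and all keys, which is $\mathrm{mmse}(\Xi_j\mid x^j_t,k_j)$. For the score, replace $\Xi_j$ by $Z^j/\sigma$.

(2) This follows from (2.1) and the identity $\Xi_j=(\dot a/a)x_t^j-\kappa Z^j/\sigma$.

(3) Let $\Theta=\mathbb E[\Xi_j\mid x_t^j,k_j]-\mathbb E[\Xi_j\mid x_t]$, a function of $(x_t,k_j)$. Then $\mathbb E[\Theta\mid x_t,M]=\mathsf D_jb$ and $\mathbb E[\Theta\mid x_t]=0$. Let $P$ be the law of $(x_t,M,k_j)$. Let $Q$ have the same $(x_t,M)$ and $(x_t,k_j)$ marginals, with $M$ and $k_j$ independent given $x_t$.

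The function $\mathsf D_jb\cdot\Theta$ has mean $\mathbb E|\mathsf D_jb|^2$ under $P$ and mean $0$ under $Q$. Under both, its second moment is at most $16\,\mathbb E|\Xi_j|^4$. Since $\mathsf{KL}(P\|Q)=\mathsf I(M;k_j\mid x_t)$, the claim follows from (A.1). ∎

### A.5 Proof of Proposition 8, the lower bound in Theorem 3, and Corollary 4

**Construction.** Here $\sigma=1$. Fix a large absolute constant $B\ge20$, and then take $D_0$ large. Let $J=\lceil\log_2\log D\rceil$ and $t_j=4^{1-j}$. Draw independent uniform keys $k_1,\dots,k_{J+1}\in\{\pm1\}^n$, and let $M$ be their coordinatewise product.

For $j\le J$, block $j$ has dimension $q_j=\lfloor D/2^{j+1}\rfloor\ge D/2^{j+2}$. It uses Lemma 11 with $\eta_j=B2^j/\sqrt D$. The hypotheses hold, since $\eta_J\le\frac14$ for large $D$ and $\eta_jq_j/5\ge\sqrt D\ge n$. With $w_j\sim\mu_{k_j}$, set
$$y_t^j=(1+v_jt)\,w_j,\qquad v_j=\eta_j/t_{j+1}=B8^j/\sqrt D.$$
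Block $J+1$ has dimension $n$, and $y_t^{J+1}=t\,D^{1/4}k_{J+1}$. The blocks occupy fewer than $D$ coordinates, and we set $y_t=0$ on the rest.

The vector $y_0$ does not involve $k_{J+1}$, so it is independent of $M$ and the base is common. Sign changes in the last block permute the couplings transitively and preserve their average. Hence the errors are the same for all labels. Also, for large $D$,
$$\mathbb E|y_1-y_0|^2\le D+CB^2\log^6D\le2D.$$

**Information.** Put $\varepsilon_0=1$, $\varepsilon_j=Ce^{-B^22^j/1600}$ for $1\le j\le J$, and $\varepsilon_{J+1}=D^{-2}$. For large $B$ and $D$, we have $\varepsilon_J\le D^{-2}$ and $\sum_{j\ge1}\varepsilon_j\le0.01\log2$. For $j\le J$, Lemma 11 gives
$$\mathsf I(k_j;x_t^j)\le n\varepsilon_j\quad(t\le t_{j+1}),\qquad\mathsf H(k_j\mid x_t^j)\le n\varepsilon_j\quad(t\ge t_j).$$
The second bound also holds for $j=J+1$, by decoding each sign separately, since $t_{J+1}D^{1/4}\ge D^{1/4}/(4\log^2D)$. Summing it over $j$ at $t=1$ gives $\mathsf I(1)\ge0.99\,n\log2$.

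The label is independent of any $J$ of the keys. Revealing all keys except $k_i$ therefore shows that $\mathsf I(t)\le\mathsf I(k_i;x_t^i)$. In particular,
$$\mathsf I(t_j)\le n\varepsilon_{j-1}\qquad(1\le j\le J+1).$$

**Velocity error.** By Lemma 12(2), $\mathsf D_jb=\kappa_j\mathsf D_js$, where $0<\kappa_j\le v_j$ for $j\le J$ and $\kappa_{J+1}=1/t$. Put $g_j=\kappa_j\,\mathbb E|\mathsf D_js|^2\ge0$. Then
$$\dot{\mathsf I}=\sum_jg_j,\qquad\mathcal E_b=\sum_j\int_0^1\kappa_jg_j\,dt.$$
The first identity gives $\int_0^{t_j}g_j\le\mathsf I(t_j)$. By Lemmas 12(1) and 6, $g_j\le\frac d{dt}\mathsf I(k_j;x_t^j)$, and so $\int_{t_j}^1g_j\le\mathsf H(k_j\mid x^j_{t_j})$. Altogether,
$$\int_0^1g_j\,dt\le n(\varepsilon_{j-1}+\varepsilon_j).$$
The first $J$ blocks thus contribute at most
$$\frac{Bn}{\sqrt D}\sum_{j\le J}8^j(\varepsilon_{j-1}+\varepsilon_j)\le\frac{Cn}{\sqrt D}.$$
In the last block, $\mathbb E|\mathsf D_{J+1}b|^2\le n\sqrt D$, so the interval $[0,1/D]$ contributes at most $n/\sqrt D$. On $[1/D,1]$ we have $\kappa_{J+1}\le D$, and the contribution is at most $Dn(\varepsilon_J+\varepsilon_{J+1})\le2n/D$. This proves Proposition 8. ∎

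**Corollary 4.** The first claim follows from the upper bound in Theorem 3. For the second, take $n=1$, $D=d$ and $\hat b=\bar b$. For a uniform binary label, $\mathsf I(1)\le\mathsf{TV}(\rho_1^+,\rho_1^-)\log2$. ∎

**Lower bound in Theorem 3.** Put $\delta=\min\{\delta_s,\sqrt d\,\delta_b,\sqrt d\}$. By (2.2), we need an ensemble of consistent couplings with $\mathsf I(1)\ge c\,\delta_b\delta$.

*Case 1: $\delta^2<D_0\delta_b^2$.* Let $v=\max\{1,\delta_b/\delta\}$, and let $M$ be uniform on $\{\pm1\}^d$. Take $y_0\sim\mathsf N(0,(v-1)\mathit{Id})$ independent of $M$, and $y_1=y_0+\delta_bM/\sqrt d$. Under every label, the fields $\hat b=0$ and $\hat s=-x/v$ have errors at most $\delta_b$ and $\delta_b/v\le\delta$.

Each coordinate of $x_1$ is a binary Gaussian channel with signal-to-noise ratio $\delta_b^2/(dv)\le1$. By Pinsker's inequality, its information is at least a constant times this ratio. Hence $\mathsf I(1)\ge c\,\delta_b^2/v\ge c\,\delta_b\delta$.

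*Case 2: $\delta^2\ge D_0\delta_b^2$.* Start from Proposition 8 with $D=\lfloor\delta^2/\delta_b^2\rfloor$ and $n=\lfloor\sqrt D\rfloor$. By Lemma 6, this ensemble has $\mathcal E_s\le D$. We claim that for every $r>0$ there is an ensemble in dimension at most $\max\{1,r\}D$, with a common base and equal errors for all labels, such that
$$\mathsf I(1)\ge cr\sqrt D,\qquad\mathcal E_b\le2C_0r,\qquad\mathcal E_s\le2rD.$$

For $r\ge1$, take $\lfloor r\rfloor$ independent copies. All three quantities add.

For $r<1$, let an independent switch select the original ensemble with probability $r$, and the constant path $y_t=w$ otherwise. Take $w$ along an unused coordinate, so that the sign symmetry is preserved. As $|w|\to\infty$, the switch can be read from $x_t$ with vanishing error probability, uniformly in $t$. The fourth moments of $\dot y_t$ and $Z$ do not depend on $w$. So conditioning on the switch changes their mmse's, with or without $M$, by $o(1)$, and it changes $\mathsf I(1)$ by $o(1)$. Thus $\mathsf I(1)$, $\mathcal E_b$ and $\mathcal E_s$ converge to $r$ times their original values, which proves the claim.

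Now take $r=\delta_b^2/(2C_0)$. Then $\mathcal E_b\le\delta_b^2$ and $\mathcal E_s\le\delta^2$. Since $D\le d$ and $rD\le\delta^2\le d$, the ensemble fits in $\mathbb R^d$ after padding with $y_t=0$. Every coupling is consistent with $(\rho_0,\bar b,\bar s)$, and $\mathsf I(1)\ge c\,\delta_b\delta$. ∎

### A.6 Proof of Theorem 10

Let $q=\lfloor d/3\rfloor$, $\omega=(\log q)/\sqrt q$ and $\theta=t-\frac12$. Call a quantity *negligible* if it is $O(q^{-p})$ for every $p$. A key is *hidden* at time $t$ if $\mathsf I(k_j;x^j_t)$ is negligible, and *readable* if $\mathsf H(k_j\mid x^j_t)$ is negligible.

**Lemma 13 (Lattice block).** *Let $P\in[4000,4001]$ and $N_0\in[1,\frac32]$, and put $N(t)=\sigma^2(t)+2P\theta^2$. There are two product mixture couplings in $\mathbb R^q$, indexed by a uniform $k=\pm1$, with a common base and $\mathbb E|y_1-y_0|^4\le Cq^2$. They satisfy the following, uniformly over times at which $|\theta|\le\frac1{10}$, $\sigma^2\ge\frac12$ and $1\le N\le\frac32$:*

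1. *$\sup_x|b_k+\frac12\dot Ns_k|$ is negligible for both values of $k$.*
2. *$k$ is readable if $N\le N_0$, and hidden if $N\ge N_0+8\omega$.*

*Proof.* Let $a(N)=P/(P+2N)$. Define $v_*$ by $a(N_0)N_0=v_*(1-\omega)$, so that $v_*\le2$ for large $q$. For a lattice $\Gamma$ with covolume $|\Gamma|$ and dual $\Gamma^*$, Poisson summation gives
$$F_v^\Gamma(x):=|\Gamma|\sum_{\lambda\in\Gamma}\varphi_v(x-\lambda)=\sum_{\xi\in\Gamma^*}e^{-2\pi^2v|\xi|^2}e^{2\pi i\xi\cdot x}.$$

**Step 1: choice of the lattice.** Let $\Lambda$ be a Haar-random lattice of covolume $(2\pi ev_*)^{q/2}$. Siegel's formula (1945) states that $\mathbb E\sum_{\lambda\in\Lambda\setminus0}g(\lambda)=|\Lambda|^{-1}\int g$ for integrable $g$. The dual lattice is also Haar-random, so
$$\mathbb E\sum_{\xi\in(4\Lambda)^*\setminus0}e^{-1000\pi^2|\xi|^2}=(16ev_*/500)^{q/2}\le2^{-q}.$$
The duals of $\Lambda$ and $2\Lambda$ are contained in $(4\Lambda)^*$. Hence, with probability at least $\frac34$,
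$$\sup_x\big(|F_v^\Gamma-1|+|\nabla F_v^\Gamma|\big)\le C2^{-q}\qquad\text{for }v\ge1000,\ \Gamma\in\{\Lambda,2\Lambda,4\Lambda\}.\tag{A.6}$$

The *discrete Gaussian* on a coset $y+\Gamma$, with centre $x$ and variance $v$, has weights proportional to $\varphi_v(\cdot-x)$. Its mean is $x+v\nabla\log F_v^\Gamma(x-y)$. Under (A.6), for $1000\le v\le2P$, this mean is negligibly far from the centre.

Let $T(v)$ be the total variation between $\varphi_v$ modulo $\Lambda$ and the uniform law on $\mathbb R^q/\Lambda$. It is nonincreasing in $v$.

For $v=v_*(1-\omega)$, the ball of squared radius $vq(1+\omega)$ carries all but a negligible part of $\varphi_v$. Its volume is at most $|\Lambda|(1-\omega^2)^{q/2}$. So $1-T(v)$ is negligible.

For $v=v_*(1+\omega)$, let $g=\varphi_v\mathbf 1_{\{|x|^2\ge vq(1-\omega/4)\}}$, which omits negligible mass. By Siegel's formula, the variance over the torus of $|\Lambda|\sum_\lambda g(\cdot-\lambda)$ has expectation
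$$|\Lambda|\int g^2\le|\Lambda|\sup g\le(1+\omega)^{-q/2}e^{q\omega/8}\le e^{-q\omega/8}.$$
We may therefore fix $\Lambda$ so that (A.6) holds and $T(v_*(1+\omega))$ is negligible.

**Step 2: the couplings.** Let $y_0$ be the centred discrete Gaussian on $2\Lambda$ with variance $P$. Independently, let $y_1$ have the same law if $k=+1$, and the law $\mathsf N(0,P\,\mathit{Id})$ if $k=-1$. The function $F_P^{2\Lambda}$ is maximal at $0$, so $\mathbb Ee^{\xi\cdot y_0}\le e^{P|\xi|^2/2}$. This gives the moment bound.

Put $S=(y_0+y_1)/2$ and $V=y_1-y_0$, so that $x_t=S+\theta V+\sigma Z$. By (2.1),
$$b_k+\tfrac12\dot Ns_k=\mathbb E[Y\mid x_t,k],\qquad Y=V-(2P\theta/\sigma)Z.$$
We compare with the reference model in which $y_0$ and $y_1$ are independent $\mathsf N(0,P\,\mathit{Id})$ vectors. There $x_t$ has density $\varphi_{P/2+N}$, and $Y$ is centred and independent of $x_t$.

*The case $k=-1$.* In the reference model, $y_0$ given $x_t=x$ is Gaussian, with some mean $\hat y$ and variance
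$$v=P\,\frac{t^2P+\sigma^2}{(t^2+(1-t)^2)P+\sigma^2}\in[P/4,P].$$
In the actual model, the density of $x_t$ is therefore
$$\varphi_{P/2+N}(x)\,\frac{F_v^{2\Lambda}(\hat y)}{F_P^{2\Lambda}(0)}=(1+O(2^{-q}))\,\varphi_{P/2+N}(x),$$
and $y_0$ given $x_t$ is the discrete Gaussian with centre $\hat y$ and variance $v$. The function $\mathbb E[Y\mid y_0,x_t]$ is the same in both models, and it is a bounded scalar multiple of $y_0-\hat y$. This proves (1) for $k=-1$.

*The case $k=+1$.* The pair $(S,V)$ ranges over $S\in\Lambda$ and $V\in2S+4\Lambda$, with weights proportional to $\varphi_{P/2}(S)\varphi_{2P}(V)$. Given $S$ and $x_t=x$, the vector $V$ is a discrete Gaussian on this coset. Its centre is $\hat V=2P\theta(x-S)/N$ and its variance is $2P\sigma^2/N\in[2P/3,2P]$. Since $Y=(N/\sigma^2)(V-\hat V)$, this proves (1) for $k=+1$.

Summing over $V$ with (A.6), and writing $a=a(N)$, the density of $x_t$ is
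$$(1+O(2^{-q}))\,|\Lambda|\sum_{S\in\Lambda}\varphi_{P/2}(S)\varphi_N(x-S)=(1+O(2^{-q}))\,\varphi_{P/2+N}(x)\,F^\Lambda_{aN}(ax).$$

**Step 3: the threshold.** Under $\varphi_{P/2+N}$, the vector $ax$ has variance $aP/2\ge1000$. By (A.6), its density modulo $\Lambda$ is $1+O(2^{-q})$. The two laws of $x_t$ are thus at total variation $T(aN)+O(2^{-q})$.

The derivative of $a(N)N$ is $a^2\ge\frac12$. So $aN\le v_*(1-\omega)$ when $N\le N_0$, and $aN\ge v_*(1+\omega)$ when $N\ge N_0+8\omega$. Now (2) follows from Step 1, Fano's inequality, and $\mathsf I\le\mathsf{TV}\log2$. ∎

**Parameters.** In case 1 of the theorem, $\sigma=1$. Take $P=4000$, $\lambda=2P$ and $h=\sqrt{\omega/\lambda}$.

In case 2, fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For a small constant $h>0$, set
$$\gamma^2(t)=2t(1-t)-8000\,\theta^2\chi\big(\theta/(4h)\big),\qquad\lambda=\omega/h^2,\qquad P=4000+\lambda/2.$$
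The perturbation tends to zero in $C^1$ as $h\to0$. Take $h\le\frac1{40}$ so small that $\gamma>0$ on $(0,1)$, $\sigma^2\ge\frac12$ and $|\dot\sigma/\sigma|\le\frac12$.

In both cases, $N=1+\lambda\theta^2$ for $|\theta|\le4h$. Put $t_j=\frac12-jh$ for $0\le j\le4$, so that $N(t_j)=1+j^2\omega$.

**Construction.** Let $k_1,k_2$ be independent uniform signs, and let $M=k_3=k_1k_2$. We use three blocks of dimension $q$, and set $y_t=0$ on any remaining coordinates.

Block 2 is the lattice block with $N_0=1+\omega$. Blocks 1 and 3 have $y_t^j=tA_jw_j$, where $w_j\sim\mu_{k_j}$ comes from Lemma 11 with $n=1$ and $\eta=h/4$. Choose the bounded constants $A_j$ so that the amplitude $tA_j/\sigma(t)$ equals $1+\eta$ at $t_4$ for block 1, and at $t_1$ for block 3. This amplitude is increasing, and its logarithmic derivative is at least $1$ for $t\le\frac12$. A time $h$ later it therefore exceeds $1+4\eta$. The bounds of Lemma 11 are $O(e^{-c\sqrt q})$, so the keys behave as follows.

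| Key | Hidden on | Readable on |
|---|---|---|
| $k_1$ | $[0,t_4]$ | $[t_3,1]$ |
| $k_2$ | $[t_4,t_3]$ | $[t_1,t_0]$ |
| $k_3=M$ | $[0,t_1]$ | $[t_0,1]$ |

The vector $y_0$ is independent of $(M,y_1)$. Hence both couplings are products, with the same base. On $[t_1,1]$ the entropy $\mathsf H(M\mid x_t)$ is negligible, first because $k_1$ and $k_2$ are readable, and then because $k_3$ is. In particular, $\mathsf{TV}(\rho_1^+,\rho_1^-)\to1$.

**Velocity error.** We first show that only block 2, on $[t_4,t_1]$, contributes non-negligibly to $\mathcal E_b$.

Consider block 1 on $[0,t_4]$ and block 3 on $[0,t_1]$. Lemma 12(1) and (2) apply with $0<\kappa\le C/t$. Splitting the time integral at $\tau=e^{-\log^2q}$ and using Lemma 6, each contributes at most $Cq\tau+C\tau^{-1}e^{-c\sqrt q}$. This is negligible.

For the other intervals we use Lemma 12(3), with $\mathbb E|\Xi_j|^4\le Cq^2$. Block 3 depends on the other blocks only through $M$. So for $\{i,j\}=\{1,2\}$,
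$$\mathsf I(M;k_j\mid x_t)\le\mathsf I(M;k_j,x_t)\le\mathsf I(k_i;x_t^i)+\mathsf I(k_3;x_t^3).$$
This handles block 2 on $[0,t_4]$ and block 1 on $[t_4,t_3]$. We also have
$$\mathsf I(M;k_j\mid x_t)\le\min\{\mathsf H(k_j\mid x_t),\ \mathsf H(M\mid x_t)\}.$$
This handles block 1 on $[t_3,1]$ and all blocks on $[t_1,1]$.

On $[t_4,t_1]$, averaging Lemma 13(1) over the conditional law of $k_2$ gives
$$\mathsf D_2b=\kappa\,\mathsf D_2s+e,\qquad\kappa=-\tfrac12\dot N=\lambda|\theta|\in(0,4\lambda h],$$
with $\sup|e|$ negligible. Integrate Lemma 6 over $[0,1]$. Since $\mathbb E|\mathsf Ds|^2\le2d$, all the other terms are negligible by Cauchy–Schwarz. Hence
$$\int_{t_4}^{t_1}\kappa\,\mathbb E|\mathsf D_2s|^2dt\le\log2+o(1).$$
Multiplying by the bound on $\kappa$ gives $\mathcal E_b\le C\lambda h$. In case 1, $\lambda h=\sqrt{2P\omega}$, and in case 2, $\lambda h=\omega/h$. The squared error of $\hat b=\bar b$ under either label is at most $2\mathcal E_b$, which gives the two stated rates. ∎
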